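# On scaled weight decay: exact convergence with a constant step and the memory it requires

Claude

*Autonomous unpublished manuscript*

**Abstract:** In scaled weight decay, Adam's preconditioner acts on the gradient of the regularizer but is computed from the loss alone. The method has the same fixed point as Adam with ordinary $\ell_2$ regularization, and we ask whether the two behave differently. For smooth convex losses and exact gradients we show that they do. If the minimizer has no zero coordinate, scaled weight decay converges to it linearly from every starting point, with a constant step that does not shrink with the stabilizer. In its proximal form it needs no stabilizer at all. This holds when $1-\beta_2\le 1/(4\sqrt\kappa)$, where $\kappa$ is the condition number. The order $1/\sqrt\kappa$ is sharp: with shorter memory, one fixed convex problem has a non-convergent trajectory at every small step. For long memory and no momentum, we also find the exact step threshold for global convergence.

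**Keywords:** Adam, Scaled weight decay, Proximal Adam, Preconditioning, Global convergence

## 1 Introduction

Many learning and inverse problems take the form

$$\min_{w\in\mathbb R^d}F(w):=f(w)+\frac\lambda2\|w\|^2,\qquad \lambda>0. \tag{1}$$

Adam [2] and RMSProp solve such problems with a diagonal preconditioner $D_t=\operatorname{diag}(\sqrt{v_t}+\epsilon)$. Here $v_t$ is a moving average of squared gradients with parameter $\beta_2$, and $\epsilon$ is a small stabilizer.

Kreinin et al. [1] distinguish three places where the regularizer can enter. Standard regularization applies the whole method to $F$. Decoupled weight decay [3] keeps $\lambda w$ away from the preconditioner, which changes the solution. The third option, proposed in [1] as *scaled weight decay* (AdamWH), builds $D_t$ from $\nabla f$ and applies it to $\nabla f+\lambda w$. The theorems of [1] concern only the decoupled variant.

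The first and third options share the fixed point $w^*=\arg\min F$. An analysis that uses only bounds $\alpha I\preccurlyeq D_t\preccurlyeq\Gamma I$ cannot tell them apart, and since $\alpha=\epsilon$, it allows only steps of order $\epsilon$. Yet their preconditioners at $w^*$ are very different. The first has $\epsilon I$. Because $\nabla f(w^*)=-\lambda w^*$, the third has

$$D_*=\operatorname{diag}\big(\lambda|w^*_i|+\epsilon\big). \tag{2}$$

Near the solution, the regularizer therefore acts as a stabilizer. Away from it, a coordinate of $\nabla f$ can vanish for a long time, and the corresponding entry of $D_t$ collapses. This leads to our questions. *Does $D_*$, rather than $\epsilon$, govern the global convergence of scaled weight decay? What does it cost to hide the regularizer from the preconditioner?*

### 1.1 Related works

With standard regularization, the admissible step is tied to $\epsilon$. Bock and Weiß [4] give a local convergence condition for Adam that is proportional to $\epsilon$. Loh et al. [5] prove that RMSProp is globally asymptotically stable on strongly convex $L_F$-smooth functions when $\eta\le2\epsilon/L_F$, for every $\beta_2$. They also show that this range is exact on quadratics.

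For problem (1), scaled weight decay is a reparametrization of proximal Adam (Section 2.1). Yun et al. [6] analyze that method for stochastic non-convex problems, with decaying momentum and a step at most the stabilizer divided by $3L$. Zhu and Huang [7] study stationarity and linear rates. Their stationarity theorem with momentum bounds the step by the smallest entry of the metric divided by $L$, and assumes two further conditions along the trajectory. Our setting is narrower, but our results reach steps that these bounds exclude and assume nothing about the trajectory.

Bojović et al. [8] observed that the loss gradient need not vanish at a composite optimum, and showed that this slows AdaGrad down. With a moving average, the same fact turns out to help.

Three ingredients of our proofs have precedents. Lemma 1 is a weighted form of the logarithmic telescoping used in [9, 10]. The proof of Theorem 2 is guided by the observation that oscillations enlarge $v_t$ and restore stability [11]. The example in Theorem 3 discounts rare large gradients, as in the online counterexample of Reddi et al. [12], but it uses exact gradients of a single convex function.

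### 1.2 Contributions

– **Exact convergence without a stabilizer.** We prove global linear convergence with fixed momentum and an explicit constant step, provided $1-\beta_2\le1/(4\sqrt\kappa)$ (Theorem 1).

– **The exact step threshold.** Without momentum and with long memory, the stability condition for gradient descent preconditioned by $D_*$ implies global convergence. On quadratics it is also necessary, up to the boundary case (Theorem 2).

– **The memory threshold.** If $1-\beta_2\ge1540/\sqrt\kappa$, Theorem 1 fails however small the step is (Theorem 3). The required memory $1/(1-\beta_2)$ is thus of order exactly $\sqrt\kappa$.

## 2 Main part

### 2.1 Scaled weight decay and its proximal form

We study AdamWH with exact gradients and without bias correction. Operations on vectors are coordinatewise.

**Algorithm 1** (Scaled weight decay). Take $w_0\in\mathbb R^d$, $m_{-1}=0$ and any $v_{-1}\ge0$. For $t=0,1,\dots$ set

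$$\begin{aligned}
g_t&=\nabla f(w_t),\\
m_t&=\beta_1m_{t-1}+(1-\beta_1)g_t,\\
v_t&=\beta_2v_{t-1}+(1-\beta_2)g_t^2,\\
w_{t+1}&=w_t-h_t(m_t+\lambda w_t),\qquad h_t=\frac{\eta}{\sqrt{v_t}+\epsilon}.
\end{aligned}$$

The following assumptions hold throughout.

**Assumption 1.** *(Loss)* The function $f$ is convex and $\nabla f$ is $L$-Lipschitz, where $L\ge\lambda$. We write $\kappa=L/\lambda$.

**Assumption 2.** *(Parameters)* We have $\eta>0$, $0<\beta_2<1$, $0\le\beta_1\le\beta_2^2$ and $\epsilon\ge\eta\lambda$.

The last inequality ensures that the decay factor $1-\lambda h_t$ is nonnegative. It is automatic when the decay is applied implicitly. Indeed, the proximal Adam step with stabilizer $\epsilon_0\ge0$,

$$w_{t+1}=\arg\min_w\Big\{\langle m_t,w\rangle+\frac\lambda2\|w\|^2+\frac1{2\eta}\sum_i(\sqrt{v_{t,i}}+\epsilon_0)(w_i-w_{t,i})^2\Big\}, \tag{3}$$

is exactly Algorithm 1 with $\epsilon=\epsilon_0+\eta\lambda$. The case $\epsilon=\eta\lambda$ is proximal Adam with no stabilizer.

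### 2.2 Convergence with a constant step

Write

$$c=\nabla f(w^*)=-\lambda w^*,\qquad G_t=\nabla F(w_t),\qquad e_t=g_t-m_t,\qquad \Lambda=\frac{50L}{(1-\beta_1)^2}.$$

In sums up to time $T$, the symbol $O(1)$ denotes a constant that may depend on the parameters and the initial data, but not on $T$.

**Lemma 1.** *(Moving averages)* Let $x_t=\beta_2x_{t-1}+(1-\beta_2)y_t$ with $x_{-1},y_t\ge0$. If $\omega:[0,\infty)\to[0,\infty)$ is nonincreasing and integrable, then

$$\sum_{t=0}^T\omega(x_t)(y_t-x_t)\le\frac{\beta_2}{1-\beta_2}\int_0^\infty\omega.$$

Call a pair $(t,i)$ *fast* if $h_{t,i}>1/\Lambda$. The usual descent argument can fail at such pairs. Put $\nu_{t,i}=h_{t,i}^2(g_{t,i}^2+m_{t,i}^2)$ for fast pairs and $\nu_{t,i}=0$ otherwise.

Where the loss is flat, $h_t$ grows geometrically and the decay term accelerates the iterate, which may then overshoot into a steep region. We account for this in advance by adding a kinetic energy to $F$:

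$$E_t=F(w_t)-F(w^*)+2L\|\pi_t\|^2,\qquad \pi_t=\lambda(h_t-\theta)_+w_t,\qquad\theta=\frac1{40L}.$$

**Lemma 2.** *(Energy inequality)* If $1-\beta_2\le1/(4\sqrt\kappa)$, then for all $0\le s\le T$,

$$\sum_{t=s}^T\Big(\frac18\sum_ih_{t,i}G_{t,i}^2+\frac{\|e_t\|^2}\Lambda\Big)\le E_s+\frac{\|e_s\|^2}{4L}+16\Lambda\sum_{t=s}^{T+1}\sum_i\nu_{t,i}.$$

The next two lemmas control the two sides of this inequality.

**Lemma 3.** *(Cost of fast pairs)* Let $b^2>2\eta^2\Lambda^2/(1-\beta_1)$. Let $J_T$ be the number of pairs $(t,i)$ with $0\le t\le T$ and $v_{t,i}\le b^2$. Then

$$\sum_{t=0}^{T+1}\sum_i\nu_{t,i}\le3\eta^2J_T+O(1).$$

**Lemma 4.** *(Size of the preconditioner)* Let $A\ge\|c\|$ with $A>0$. Set $M_{-1}=\|v_{-1}\|_\infty$ and

$$M_t=\beta_2M_{t-1}+(1-\beta_2)\|G_t\|^2,\qquad N_t=\sqrt{A^2+M_t},\qquad S_T=\sum_{t=0}^T\frac{\|G_t\|^2}{N_t}.$$

Then $\|g_t-c\|\le\|G_t\|$, $v_{t,i}\le2N_t^2$, and $\sum_{t=0}^TM_t/N_t\le2S_T+O(1)$.

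**Theorem 1.** *Suppose that $w^*$ has no zero coordinate and*

$$1-\beta_2\le\frac1{4\sqrt\kappa},\qquad \eta\le10^{-6}(1-\beta_1)^3\,\frac{\min_i|w_i^*|^2}{\kappa\|w^*\|}.$$

*Then for every $\epsilon\ge\eta\lambda$ and every $(w_0,v_{-1})$, we have $w_t\to w^*$, $D_t\to D_*$, and*

$$\limsup_{t\to\infty}\|w_t-w^*\|^{2/t}\le1-\frac{\eta\lambda}{4(\lambda\|w^*\|_\infty+\epsilon)}.$$

This step bound is explicit but conservative. With longer memory it can be replaced by the exact one.

**Theorem 2.** *Let $\beta_1=0$. Let $H$ be a symmetric matrix such that $\frac12\langle Hw,w\rangle-f(w)$ is convex, for example $H=LI$.*

*(a) If $\eta(H+\lambda I)\prec2D_*$, there is $\bar\beta<1$ such that, for all $\beta_2\in[\bar\beta,1)$ and all $(w_0,v_{-1})$, the iterates converge linearly to $w^*$.*

*(b) If $f$ is quadratic with Hessian $H$ and $\eta(H+\lambda I)\not\preccurlyeq2D_*$, then for every $\beta_2$ the set of $(w_0,v_{-1})$ with $w_t\to w^*$ has Lebesgue measure zero.*

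The number $\bar\beta$ depends on $f,\lambda,\eta,\epsilon$, but not on the initial data. In particular, $D_t$ may start far below $D_*$.

### 2.3 The memory that the method needs

With standard regularization, RMSProp is globally stable in its step range for every $\beta_2$ [5]. For scaled weight decay, the memory conditions in Theorems 1 and 2 cannot be dropped.

**Theorem 3.** *Let $\lambda=1$ and $1-\beta_2\ge1540/\sqrt\kappa$. There is a loss $f$ satisfying Assumption 1, in dimension $d\le131/(1-\beta_2)$, with the following properties.*

1. *All coordinates of $w^*$ are equal and exceed $13$.*
2. *For every $\beta_1\le\beta_2^2$ and every sufficiently small $\eta$, Algorithm 1 with $\epsilon=\eta\lambda$ and $v_{-1}=0$ has a trajectory that stays in $[0,2]^d$ forever.*

The loss does not depend on $\eta$. In the example the coordinates take turns crossing a flat region of $f$. The last step of each crossing has length at least of order $1-\beta_2$, however small $\eta$ is. The resulting overshoot supplies the energy for the next crossing.

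## 3 Examples

**Ridge regression.** Let $\beta_1=0$, $\|H\|=1$, $\lambda=10^{-2}$ and $\min_i|w_i^*|=0.1$. With standard regularization and stabilizer $10^{-8}$, stability requires $\eta<2\cdot10^{-8}$ [5]. By Theorem 2, the form (3) with the same stabilizer, or with none, converges globally for each $\eta\le2\cdot10^{-3}$ once $\beta_2$ is close enough to one.

**Zero coordinates.** Let $f$ be quadratic with $w_i^*=0$ and $H_{ii}>\lambda$, and take $\beta_1=0$, $\epsilon=\eta\lambda$. Then Theorem 2(b) applies for every $\eta$, so Theorem 1 needs its hypothesis on $w^*$.

That hypothesis is generic. The minimizer of $F(w)-\langle z,w\rangle$ has $i$-th coordinate zero only if $z\in\nabla F(\{w_i=0\})$. This set is a Lipschitz image of a hyperplane and has measure zero.

## 4 Conclusion

Hiding the regularizer from the preconditioner replaces the stabilizer $\epsilon$ by $\lambda|w^*|+\epsilon$ in the condition for global convergence. The price is a second-moment memory of order at least $\sqrt\kappa$, and for small steps this order is enough.

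Our results concern convex losses and exact gradients, and the rate in Theorem 1 is asymptotic. Theorem 2 excludes momentum and gives no explicit value of $\bar\beta$. Theorem 3 provides particular starting points, and we do not claim that they form a set of positive measure. The numerical constants are not optimized.

## 5 Appendix

### 5.1 Proofs of lemmas

**Proof of Lemma 1.** We have $y_t-x_t=\frac{\beta_2}{1-\beta_2}(x_t-x_{t-1})$. Since $\omega$ is nonincreasing,

$$\omega(x_t)(x_t-x_{t-1})\le\int_{x_{t-1}}^{x_t}\omega,$$

whichever endpoint is larger. The integrals telescope. □

**Proof of Lemma 2.** Put $\gamma=\beta_2^{-1/2}-1$. Since $1-\beta_2\le1/4$,

$$\gamma\le\tfrac23(1-\beta_2)\le\frac1{6\sqrt\kappa}.$$

Fix a pair $(t,i)$, drop its indices, and mark time $t+1$ by a prime. From $v'\ge\beta_2v$ we get $h'\le(1+\gamma)h$. Define

$$a=\lambda h\in(0,1],\qquad p=aw,\qquad\xi=-hm,\qquad\delta=g'-g,\qquad\rho=\frac{(h-\theta)_+}h.$$

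Then $\Delta:=w'-w=\xi-p$ and $\pi=\rho p$. Also $aw'=(1-a)p+a\xi$, so

$$(aw')^2\le(1-a)p^2+\xi^2. \tag{4}$$

We claim that

$$X:=\delta\Delta-\frac{\delta^2}{4L}+2L(\pi'^2-\pi^2)\le\frac{\Delta^2}{4h}+5\Lambda\nu+8\Lambda\nu'. \tag{5}$$

*Case 1: $h'\le\max(\theta,h/2)$.* Here $(h'-\theta)_+\le\rho h/2$, so (4) gives $\pi'^2\le\rho^2(p^2+\xi^2)/4$. Together with $\delta\Delta-\delta^2/(4L)\le L\Delta^2$, this yields

$$X\le L\Delta^2-\tfrac32L\rho^2p^2+\tfrac12L\rho^2\xi^2.$$

If $\rho>0$ the pair is fast, so $\rho^2\xi^2\le\nu$ always holds. If $Lh\le1/4$, then (5) follows at once. Otherwise $\rho\ge0.9$, and $\Delta^2\le1.2p^2+6\xi^2$ gives $X\le6.5L\nu$, which also implies (5).

*Case 2: $h'>\max(\theta,h/2)$.* Here $h>\frac67\theta>1/\Lambda$, so both $(t,i)$ and $(t+1,i)$ are fast. We have $(h'-\theta)_+\le(\rho+\gamma)h$, and Young's inequality gives $(1-a)(\rho+\gamma)^2\le\rho^2+\gamma^2/a$. Using (4), then $2\kappa\gamma^2\le1/18$ and $p^2\le2\Delta^2+2\xi^2$, we get

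$$2L(\pi'^2-\pi^2)\le\frac{2\kappa\gamma^2p^2}h+3L\xi^2\le\frac{\Delta^2}{8h}+\Lambda\nu.$$

Since $h<2h'$,

$$\delta\Delta\le\frac{\Delta^2}{8h}+2h\delta^2\le\frac{\Delta^2}{8h}+4hg^2+8h'g'^2\le\frac{\Delta^2}{8h}+4\Lambda\nu+8\Lambda\nu'.$$

Adding these two bounds proves (5).

*Summation.* Convexity and smoothness give

$$f(w_{t+1})-f(w_t)\le\langle g_{t+1},w_{t+1}-w_t\rangle-\frac{\|g_{t+1}-g_t\|^2}{2L}.$$

Add the changes of the regularizer and of the kinetic term. By $\lambda\le1/h$ and (5),

$$E_{t+1}-E_t\le\sum_i\Big[G\Delta+\frac{3\Delta^2}{4h}-\frac{\delta^2}{4L}+5\Lambda\nu+8\Lambda\nu'\Big].$$

We have $\Delta=-h(G-e)$. Considering fast and other pairs separately gives $he^2\le e^2/\Lambda+2\Lambda\nu$. Hence

$$G\Delta+\frac{3\Delta^2}{4h}=h\Big(-\frac{G^2}4-\frac{Ge}2+\frac{3e^2}4\Big)\le-\frac{hG^2}8+\frac{5e^2}{4\Lambda}+\frac52\Lambda\nu.$$

Finally, $e_{t+1}=\beta_1(e_t+\delta_t)$. Young's convolution inequality gives $(1-\beta_1)^2\sum_{t=s}^T\|e_t\|^2\le\|e_s\|^2+\sum_{t=s}^T\|\delta_t\|^2$, that is,

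$$\frac1{4L}\sum_{t=s}^T\|\delta_t\|^2\ge\frac{12.5}\Lambda\sum_{t=s}^T\|e_t\|^2-\frac{\|e_s\|^2}{4L}.$$

Sum the energy increments over $s\le t\le T$ and use $E_{T+1}\ge0$. □

**Proof of Lemma 3.** Fix a coordinate and let

$$\omega(x)=\frac{\eta^2}{x+\epsilon^2}\,\mathbf 1[x\le\eta^2\Lambda^2].$$

Then $\nu_t\le\omega(v_t)(g_t^2+m_t^2)$. Lemma 1 gives

$$\sum_t\omega(v_t)g_t^2\le\eta^2\,\#\{t:v_t\le b^2\}+O(1).$$

For the momentum term, define

$$u_t=\beta_1u_{t-1}+(1-\beta_1)g_t^2,\qquad\bar v_t=\beta_2\bar v_{t-1}+(1-\beta_2)u_t,\qquad u_{-1}=\bar v_{-1}=0.$$

By Jensen's inequality, $m_t^2\le u_t$. The coefficient of $g_{t-k}^2$ in $\bar v_t$ equals its coefficient in $v_t$ times $(1-\beta_1)\sum_{j=0}^k(\beta_1/\beta_2)^j$. This factor lies in $[1-\beta_1,2]$, because $\beta_1/\beta_2\le\sqrt{\beta_1}$. Thus

$$(1-\beta_1)(v_t-\beta_2^{t+1}v_{-1})\le\bar v_t\le2v_t. \tag{6}$$

Apply Lemma 1 to $\bar v_t$ with the weight $\omega(\cdot/2)$:

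$$\sum_t\omega(v_t)m_t^2\le\sum_t\omega(\bar v_t/2)u_t\le2\eta^2\,\#\{t:\bar v_t\le2\eta^2\Lambda^2\}+O(1).$$

By (6) and the choice of $b$, all but $O(1)$ of the times counted here satisfy $v_t\le b^2$. Sum over coordinates and use $J_{T+1}\le J_T+d$. □

**Proof of Lemma 4.** We have $G_t=(g_t-c)+\lambda(w_t-w^*)$. The two summands have nonnegative inner product by convexity, so $\|g_t-c\|\le\|G_t\|$. Therefore $g_{t,i}^2\le2A^2+2\|G_t\|^2$, and $v_{t,i}\le2N_t^2$ follows by induction.

Let $R_t=\sqrt{A^2+\beta_2M_{t-1}}\le\min(N_t,N_{t-1})$. Then

$$(1-\beta_2)\frac{\|G_t\|^2}{N_t}=\frac{N_t^2-R_t^2}{N_t}\ge N_t-R_t\ge N_t-N_{t-1}+(1-\beta_2)\frac{M_{t-1}}{2N_{t-1}}.$$

Sum over $0\le t\le T$ and use $N_T\ge M_T/N_T$. □

### 5.2 Proofs of theorems

**Proof of Theorem 1.** Put $\mu=\min_i|c_i|$ and $A=\|c\|$. The step condition reads

$$\eta\Lambda\le5\cdot10^{-5}(1-\beta_1)\frac{\mu^2}A. \tag{7}$$

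Since $\mu\le A$, Lemma 3 applies with $b=\mu/4$.

*Step 1: counting small entries of $v_t$.* By Lemma 1 with $\omega=\mathbf 1_{[0,b^2]}$, the sum of $g_{t,i}^2$ over the pairs counted by $J_T$ is at most $b^2J_T+O(1)$. So at most $J_T/4+O(1)$ of these pairs have $|g_{t,i}|>\mu/2$. Hence

$$J_T\le\frac43\sum_{t=0}^Tn_t+O(1),\qquad n_t:=\#\{i:|g_{t,i}|\le\mu/2\}.$$

Each index counted by $n_t$ has $|g_{t,i}-c_i|\ge\mu/2$. Also $n_t\le d\le A^2/\mu^2$. By Lemma 4,

$$n_t\le\frac4{\mu^2}\min(\|G_t\|^2,A^2)\le\frac{4\sqrt2A}{\mu^2}\cdot\frac{\|G_t\|^2+M_t}{N_t}.$$

The second inequality holds because $N_t\le\sqrt2A$ when $M_t\le A^2$, and $M_t/N_t\ge A/\sqrt2$ otherwise. Using Lemma 4 again,

$$J_T\le\frac{16\sqrt2A}{\mu^2}S_T+O(1). \tag{8}$$

*Step 2: convergence.* Suppose first that $\epsilon<\eta\Lambda$. Then $\epsilon\le A/2$, so $h_{t,i}\ge\eta/(2N_t)$. Lemmas 2 and 3, together with (7) and (8), give

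$$\frac\eta{16}S_T\le768\sqrt2\,\frac{\Lambda\eta^2A}{\mu^2}S_T+O(1)\le0.055\,\eta S_T+O(1).$$

Thus $S_T$ is bounded.

If instead $\epsilon\ge\eta\Lambda$, there are no fast pairs, and $h_{t,i}\ge\eta/((\sqrt2+\epsilon/A)N_t)$. Lemma 2 then bounds $S_T$ directly.

In both cases $\sum_tM_t/N_t<\infty$, so $M_t\to0$. Therefore $G_t\to0$, $w_t\to w^*$ and $v_t\to c^2$.

*Step 3: the rate.* Fix $0<\underline h<\eta/(\|c\|_\infty+\epsilon)$. For large $t$ we have $\underline h\le h_{t,i}<1/\Lambda<\theta$, so $\nu_t=0$ and $\pi_t=0$.

Let $z_t$ be the summand on the left side of Lemma 2. Strong convexity gives $E_s\le\|G_s\|^2/(2\lambda)$ for large $s$, and hence

$$\sum_{t\ge s}z_t\le\frac{\|G_s\|^2}{2\lambda}+\frac{\|e_s\|^2}{4L}\le\frac4{\lambda\underline h}z_s.$$

These tails therefore contract by the factor $1-\lambda\underline h/4$ at each step. Since $z_t\ge\underline h\lambda^2\|w_t-w^*\|^2/8$, letting $\underline h$ increase to its upper bound gives the stated rate. □

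**Proof of Theorem 2(a).** Write $h(v)=\eta/(\sqrt v+\epsilon)$. The state $(w_t,v_t)\in\mathbb R^d\times[0,\infty)^d$ evolves by the continuous map

$$\Phi_{\beta_2}(w,v)=\big(w',\ \beta_2v+(1-\beta_2)\nabla f(w')^2\big),\qquad w'=w-h(v)\nabla F(w).$$

*Step 1: a trapping region.* Choose $\zeta\in(0,1)$ with $\eta(H+\lambda I)\preccurlyeq2(1-\zeta)^2D_*$. If $\sqrt{v_i}>|c_i|-\zeta\epsilon$ for all $i$, then $\operatorname{diag}(\sqrt v+\epsilon)\succcurlyeq(1-\zeta)D_*$. The descent lemma then gives

$$F(w')\le F(w)-\zeta\sum_ih(v_i)\,(\partial_iF(w))^2. \tag{9}$$

Choose $\rho>0$ such that $F(w)<F(w^*)+\rho$ implies $|\partial_if(w)|>|c_i|-\zeta\epsilon$ for all $i$. The relatively open set

$$U=\{(w,v):\ F(w)<F(w^*)+\rho,\ \ \sqrt{v_i}>|c_i|-\zeta\epsilon\ \text{ for all }i\}$$

is forward invariant for every $\beta_2$. Along a trajectory in $U$ the sequence $v_t$ is bounded, so (9) and strong convexity give linear convergence.

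It remains to show that every trajectory enters $U$ when $\beta_2$ is close to one. Suppose, to the contrary, that along a sequence $\beta_2\to1$ there are trajectories that avoid $U$.

*Step 2: an invariant measure.* The continuous function

$$W(w,v)=\sum_ih(v_i)(\partial_iF(w))^2+\max_i\sqrt{v_i}$$

has compact sublevel sets. For $\beta_2$ close to one, Lemmas 2 and 3 with $J_T\le d(T+1)$ give

$$\sum_{t=0}^T\sum_ih_{t,i}G_{t,i}^2\le384\Lambda\eta^2d\,T+O(1).$$

Apply Lemma 4 with $A=\|c\|+\epsilon$. Then $h_{t,i}\ge\eta/(3N_t)$ and $\sqrt{v_{t,i}}\le\sqrt2(A+M_t/N_t)$. It follows that

$$\limsup_{T\to\infty}\frac1T\sum_{t<T}W(w_t,v_t)\le C_0,$$

where $C_0$ depends neither on $\beta_2$ nor on the initial data.

Define

$$\ell(x)=\frac{2(\sqrt x+\epsilon)}\eta-\lambda>0,\qquad L_i=\ell(c_i^2),\qquad\omega_i(x)=\Big(\frac1{\ell(x)}-\frac1{L_i}\Big)_+,$$

$$\Omega(w,v)=\sum_i\omega_i(v_i)\big((\partial_if(w))^2-v_i\big).$$

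Each $\omega_i$ is continuous and nonincreasing, and it vanishes on $[c_i^2,\infty)$. So $\Omega$ is continuous and bounded below. By Lemma 1, its sums along any trajectory are bounded above.

For each trajectory avoiding $U$, take a weak limit point of its empirical measures. This is a $\Phi_{\beta_2}$-invariant probability measure. Then take a weak limit point $P$ of these measures as $\beta_2\to1$. The bound on $W$ provides tightness in both limits.

Since $\Phi_{\beta_2}\to\Phi_1$ locally uniformly, $P$ is $\Phi_1$-invariant. By the portmanteau theorem,

$$P(U)=0,\qquad\int W\,dP\le C_0,\qquad\int\Omega\,dP\le0. \tag{10}$$

The map $\Phi_1$ leaves $v$ unchanged. Hence, for $P$-almost every $v$, the conditional law of $w$ is invariant under $w\mapsto w-h(v)\nabla F(w)$. By (10), it also has a finite second moment.

*Step 3: the measure has $v\ge c^2$.* Fix such a $v$, and take all moments under its conditional law. Put $x=w-w^*$, $y=\nabla f(w)-c$ and $\bar y=\mathbb Ey$.

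Consider one coordinate and let $a=\lambda h$. The variable $x'=(1-a)x-hy$ has the same law as $x$. Comparing means gives $\bar y=-\lambda\mathbb Ex$. Substituting $hy=(1-a)x-x'$ gives

$$h^2\operatorname{Var}y-(2-a)h\operatorname{Cov}(x,y)=a\big(\operatorname{Var}x+\operatorname{Cov}(x,x')\big)\ge0.$$

Since $(2-a)/h=\ell(v_i)$, we obtain

$$\mathbb E[x_iy_i]=-\frac{\bar y_i^2}\lambda+\operatorname{Cov}(x_i,y_i)\le\frac{\operatorname{Var}y_i}{\ell(v_i)}.$$

The hypothesis of the theorem says that $H\prec\operatorname{diag}(L_i)$. Cocoercivity of $\nabla f$ in this diagonal metric gives $\langle x,y\rangle\ge\sum_iy_i^2/L_i$. Combining the last two inequalities,

$$\sum_i\omega_i(v_i)\operatorname{Var}y_i\ge\sum_i\frac{\bar y_i^2}{L_i}.$$

Therefore, minimizing over each $\bar y_i$ in the second step,

$$\mathbb E\Omega\ge\sum_i\Big[\omega_i(v_i)\big((c_i+\bar y_i)^2-v_i\big)+\frac{\bar y_i^2}{L_i}\Big]\ge\sum_{i:\,v_i<c_i^2}\omega_i(v_i)\Big(\frac{\ell(v_i)}{L_i}c_i^2-v_i\Big).$$

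Every term of the last sum is positive. Indeed, with $\epsilon'=\epsilon-\eta\lambda/2>0$,

$$\frac{\ell(v_i)}{L_i}=\frac{\sqrt{v_i}+\epsilon'}{|c_i|+\epsilon'}>\frac{\sqrt{v_i}}{|c_i|}\ge\frac{v_i}{c_i^2}.$$

By (10), it follows that $P$-almost surely $v_i\ge c_i^2$ for all $i$.

For such $v$, inequality (9) applies. Integrating it against the invariant conditional law shows that $w=w^*$ almost surely. Thus $P(U)=1$, contradicting (10). □

**Proof of Theorem 2(b).** This is the standard invariant cone argument. Use the coordinates $x=w-w^*$ and $s=\sqrt v$, with the norm induced by $D_*$. Then

$$x'=Bx+R(x,s),\qquad B=I-\eta D_*^{-1}(H+\lambda I),$$

where $R$ is smooth and has zero derivative at $(0,|c|)$. The difference of any two states satisfies $\|\delta s'\|\le\|\delta s\|+C\|\delta x'\|$.

The matrix $B$ is self-adjoint in this norm and has an eigenvalue below $-1$. Split $x=x^u+x^c$ according to whether the eigenvalues have modulus greater than one or at most one. Fix a small $\tau>0$, and then a small closed neighborhood of $(0,|c|)$. Within it, the condition

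$$\|\delta x^u\|\ge\max(\|\delta x^c\|,\tau\|\delta s\|)$$

is preserved by each step, and under it $\|\delta x^u\|$ grows by a fixed factor greater than one.

Let $Z$ be the closed set of states whose trajectories stay in this neighborhood. By the cone property, $Z$ meets each translate of the unstable subspace at most once. So $Z$ is a null set by Fubini's theorem. Every trajectory with $w_t\to w^*$ enters $Z$.

On $\{v>0\}$, the map $\Phi_{\beta_2}$ is smooth, with Jacobian determinant

$$\beta_2^d\det\big(I-\operatorname{diag}(h(v))(H+\lambda I)\big).$$

This is a nonzero polynomial in $h$, so it is nonzero almost everywhere. Preimages of null sets are therefore null. The same holds for the initial map $(w_0,v_{-1})\mapsto(w_0,v_0)$. Taking the union over entry times proves the claim. □

**Proof of Theorem 3.** Set

$$\sigma=1-\sqrt{\beta_2},\qquad\tau=\frac\sigma{16},\qquad K=\frac{48}\tau,\qquad d=\Big\lceil\frac4\tau\Big\rceil+2,\qquad \ell_\pm=\frac12\pm\frac\tau8.$$

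Let $\mathcal I=[\ell_-,\ell_+]\subset[0.49,0.51]$. Since $\sigma\ge(1-\beta_2)/2$, we have $d\le131/(1-\beta_2)$ and $K+4\le1540/(1-\beta_2)$.

Let $\phi$ be the convex function that vanishes on $(-\infty,1]$ and has $\phi'(y)=\alpha\min\{(y-1)_+,1\}$. The constant $\alpha\in(0,1]$ is chosen below. We first prescribe the gradients of each coordinate and then realize them by one convex function.

*Step 1: a scalar cycle.* Consider the equation $\dot y=-(g+y)/|g|$ in three regimes:

$$\text{wall: } g=-(K+2),\qquad\text{rest: } g=-2,\qquad\text{slide: } g=\phi'(y).$$

For $\ell\in\mathcal I$, let $y_\ell(s)$ start at $\ell$, follow the wall regime for time $\tau$, and then follow the rest regime for time $(d-2)\tau$. Its speed lies in $[0.9,1]$ at the wall and equals $1-y/2$ at rest. The endpoint $Y(\ell)$ lies in $(3/2,2)$ and is strictly increasing in $\ell$.

From $Y(\ell)$, the slide regime reaches $1$ in time

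$$\Theta(\ell)=\int_1^{Y(\ell)}\frac{\alpha(y-1)}{y+\alpha(y-1)}\,dy.$$

This is at least $1/16>\tau$ for $\alpha=1$, and it tends to zero with $\alpha$. Choose $\alpha$ so that $\Theta(1/2)=\tau$. Then $\Theta(\ell_-)<\tau<\Theta(\ell_+)$.

*Step 2: the discrete cycle.* Let $n=\lfloor\tau/\eta\rfloor$. A *lap* consists of $n$ wall steps, $(d-2)n$ rest steps and $n$ slide steps of the scalar Algorithm 1, with $\lambda=1$ and $\epsilon=\eta$. Below, $O(\cdot)$ refers to $\eta\to0$.

All prescribed gradients are bounded by $K+2$. Hence, after any history started from zero moments, $|m|$ and $\sqrt v$ are at most $K+2$. By (6), also $m^2\le2v/(1-\beta_2)$. The following estimates are uniform over such histories and over $\ell\in\mathcal I$.

Consider a stretch of one regime on which $y$ is bounded and $|g|$ is bounded below. Since $v\ge(1-\beta_2)g^2$, each step is $O(\eta)$. After $j$ steps of the stretch, therefore,

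$$|m-g|+|v-g^2|=O(\beta_2^j+\eta).$$

The recursion is thus an Euler scheme whose errors sum to $O(\eta)$. By Gronwall's inequality, a lap started at $\ell$ follows $y_\ell$ within $O(\eta)$. It then follows the slide equation down to any fixed level above $1$.

Denote the slide iterates by $z_0,\dots,z_n$ and put $b_j=\eta/\sqrt{v_j}$. Then

$$z_{j+1}=\frac{z_j-b_jm_j}{1+b_j}. \tag{11}$$

After $j_0=O(1)$ steps, during which $z_j>1$, the momentum becomes nonnegative, and it stays so for the rest of the slide. From then on $z_{j+1}\le z_j/(1+b_j)$. The sequence therefore decreases while positive and cannot become positive again. For small $\eta$ we obtain three facts.

**(i) A lap from $\ell_+$ ends above $\ell_+$.** Since $\Theta(\ell_+)>\tau$, we have $z_n>1$.

**(ii) A lap from $\ell_-$ ends below $\ell_-$.** Fix $\delta\in(0,1)$. For $j\ge\Theta(\ell_-)/\eta$ we have $z_j\le1+\delta$, so $0\le g_j\le\delta$. After $O(1)$ further steps, $b_j\ge\eta/(2\delta)$. Thus

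$$z_n\le2\exp\Big(-\frac{\tau-\Theta(\ell_-)}{2\delta}\Big)+o(1),$$

which is below $\ell_-$ if $\delta$ was fixed small enough.

**(iii) If $z_n\in\mathcal I$, then $z_j\ge z_n+4\tau$ for all $j<n$.** Let $k$ be the last index with $z_k>1$. For $k<j<n$ we have $g_j=0$, so $b_j=b_{j-1}/\sqrt{\beta_2}$ and $m_j=\beta_1m_{j-1}$. Since $b_km_k=O(\eta)$ and $\beta_1<\sqrt{\beta_2}$,

$$\sum_{j=k}^{n-1}b_j\le\frac{b_{n-1}}\sigma,\qquad\sum_{j=k}^{n-1}b_jm_j=O(\eta).$$

By (11), $0.51\ge z_n\ge e^{-b_{n-1}/\sigma}-O(\eta)$, so $b_{n-1}\ge0.6\sigma$. Hence

$$z_{n-1}-z_n\ge b_{n-1}z_n\ge\sigma/4=4\tau.$$

Monotonicity gives (iii) for $j\ge j_0$. For earlier $j$ we have $z_j>1>z_n+4\tau$.

*Step 3: infinitely many laps.* Index the coordinates modulo $d$, and call the times $pn\le t<(p+1)n$ phase $p$. In phase $p$, prescribe the wall regime for coordinate $p$, the slide regime for coordinate $p+1$, and rest for all others. Each coordinate then performs consecutive laps, independently of the other coordinates.

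Suppose a coordinate is $k$ phases into its lap at time zero. Start it at $y_\ell(k\tau)$, with $\ell\in\mathcal I$ and zero moments. Step 2 applies equally to this shortened first lap.

Let $\Gamma_j(\ell)$ be the position of this coordinate at the end of lap $j$, with $\Gamma_0(\ell)=\ell$. These functions are continuous. Suppose $\Gamma_j$ maps a compact interval $\mathcal I_j$ onto $\mathcal I$. By (i) and (ii), $\Gamma_{j+1}(\mathcal I_j)\supset\mathcal I$. So $\Gamma_{j+1}$ maps some compact subinterval $\mathcal I_{j+1}\subset\mathcal I_j$ onto $\mathcal I$.

Starting from $\mathcal I_0=\mathcal I$, choose $\ell\in\bigcap_j\mathcal I_j$. Then every lap ends in $\mathcal I$. Doing this for each coordinate gives a sequence $w_t\in[0,2]^d$.

Consider an iterate of phase $p$ and put $s=\eta(t-pn)\in[0,\tau]$. Up to $O(\eta)$:

- the wall coordinate is at most $\ell_++s$;
- each resting coordinate is at least $y_{\ell_-}(\tau+s)\ge\ell_-+0.9\tau+s/2$;
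- the sliding coordinate is at least $\ell_-+4\tau$, by (iii).

Every other coordinate thus exceeds the wall coordinate by at least $0.15\tau-O(\eta)$. For small $\eta$, throughout phase $p$,

$$w_{t,k}\ge w_{t,p}+\tau/8\qquad\text{for all }k\not\equiv p \pmod d. \tag{12}$$

*Step 4: the loss.* Let $\psi(y)=2y+\phi(y)$ and $u_j(w)=-Kw_j+\psi(w_{j+1})$. Define

$$Q(u)=\max_{q\ge0,\ \sum_jq_j=1}\Big(\langle q,u\rangle-\frac12\|q\|^2\Big),\qquad f(w)=Q(u(w))-2\sum_kw_k.$$

The function $Q$ is convex and nondecreasing in each argument, and each $u_j$ is convex. So $f$ is convex.

The gradient $\nabla Q$ is the Euclidean projection onto the simplex, and is therefore $1$-Lipschitz. The Jacobian of $u$ has norm at most $K+3$ and is $1$-Lipschitz. Hence $\nabla f$ is Lipschitz with constant

$$(K+3)^2+1\le\Big(\frac{1540}{1-\beta_2}\Big)^2\le\kappa.$$

On $[0,2]$ we have $0\le\psi\le4.5$. By (12), throughout phase $p$,

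$$u_p(w_t)-u_k(w_t)\ge K\tau/8-4.5>1\qquad\text{for all }k\not\equiv p \pmod d.$$

So $\nabla Q(u(w_t))$ is the $p$-th basis vector. It follows that $\partial_pf=-(K+2)$, that $\partial_{p+1}f=\phi'(w_{t,p+1})$, and that all other partial derivatives equal $-2$. These are the prescribed gradients. Thus $(w_t)$ is a trajectory of Algorithm 1 for $f$, and it stays in $[0,2]^d$.

Finally, $F$ is strongly convex and invariant under cyclic shifts, so $w^*=(y,\dots,y)$. At this point $\nabla Q=(1/d,\dots,1/d)$. Stationarity and $1/\tau>16$ give

$$y=2+\frac{K-\psi'(y)}d\ge2+\frac{48/\tau-3}{4/\tau+3}>13.\qquad\square$$
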